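# Randomized Response, Privacy and the Dual Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large the privacy parameter ε must be before polynomially many users can supply useful information about a class $\mathcal F$ of counting queries without a trusted curator. The answer depends on the dual class $\mathcal F^*$, in which records and queries exchange their roles. For every $\varepsilon\ge1$, three properties are equivalent: $\mathcal F$ has an ε-private local protocol that is weakly useful on arbitrary data; $\mathcal F$ can be PAC learned by an ε-private local protocol; and $\mathcal F^*$ can be PAC learned with $e^\varepsilon\cdot\mathrm{poly}$ statistical queries of inverse polynomial tolerance. The same holds for strong usefulness and agnostic learning. The polynomial overhead does not depend on ε. The classical equivalence between local privacy and statistical queries loses a factor exponential in ε, and we show that it is false for super-logarithmic ε unless one passes to the dual class. As a consequence of the duality, every class has the same distribution-free SQ complexity as its dual, up to a polynomial.

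**Categories and Subject Descriptors:** F.2.m [Analysis of Algorithms and Problem Complexity]: Miscellaneous; K.4.1 [Computers and Society]: Public Policy Issues—*Privacy*

**General Terms:** Theory

**Keywords:** SQ-learning; Local Privacy; Dual Class; Margin Complexity

## 1. INTRODUCTION

A class $\mathcal F$ of predicates is a Boolean matrix with one row per data record and one column per predicate. Aldà and Simon [1] asked when users who randomize their own records can still give useful information about the columns. They isolated a minimal goal, called weak usefulness: an analyst who is told $f\in\mathcal F$ after the data have been collected should recognize whether all records satisfy $f$ or none does. For constant ε and uniformly random databases, they related this goal to weak learning from statistical queries (SQs). They described private data analysis and learning as dual in an informal sense, but observed that a learner does not directly give a useful scheme, because the learner sees labels and the scheme does not.

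Two questions remain.

- Which classes admit weak usefulness when the data are arbitrary?
- What happens to classes for which constant ε is not enough? Every class becomes easy once ε reaches the length of a record. How large must ε be, for a given class, if there are polynomially many users?

The usual tool is the equivalence of local privacy and SQ-learning due to Kasiviswanathan et al. [22]. It loses a factor $e^{O(\varepsilon)}$ in the sample size, so it cannot answer the second question when ε is more than logarithmic in the record length.

This paper answers both questions. The required value of ε is the logarithm of the number of statistical queries needed to learn the *transposed* matrix, where the unknown target is a record and the examples are predicates. The informal duality is therefore a theorem. Roughly speaking, the messages of one model are the queries of the other. A user with privacy parameter ε can point to one of about $e^\varepsilon$ messages. Each message tells the analyst something about every predicate, and so defines a function on $\mathcal F$. These $e^\varepsilon$ functions serve as the queries of a learner for the dual class.

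For constant ε, the duality gives a result that does not mention privacy at all: distribution-free SQ-learnability is preserved under transposition. It also gives a characterization of this notion by linear arrangements.

## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

We write $P[\varphi]$ for the expectation of $\varphi$ under a distribution $P$, and $\mathrm{SD}(P,P')=\frac12\|P-P'\|_1$ for the statistical difference. For matrices, $\langle M,B\rangle$ is the entrywise inner product and $\|M\|_1$ is the sum of the absolute values of the entries.

Let $\mathcal F$ be a finite class of predicates on a finite universe $\mathcal X$. Put $A[x,f]=f(x)\in\{0,1\}$ and $\ell=\ln(4|\mathcal X||\mathcal F|)$. The *dual class* $\mathcal F^*$ has domain $\mathcal F$ and consists of the predicates $f\mapsto f(x)$ for $x\in\mathcal X$. Its matrix is $A^\top$. For a family $(\mathcal F_k)_{k\ge1}$ we assume, as in [1], that $\ell$ is polynomially bounded in $k$. Running time is ignored until Section 9.

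### 2.1 Private Data Analysis

In a *local protocol*, user $i$ holds entry $d_i$ of a database $D=(d_1,\dots,d_n)$. The users and an analyst write messages on a public board, whose contents determine who speaks next. A message may depend on the board and on the speaker's own record and coins. A user may speak many times, so this is the fully interactive model of [20]. The final transcript $\mathcal M(D)$ has the product form

$$\Pr[\mathcal M(D)=t]=c(t)\prod_{i=1}^n p_{i,t}(d_i)\tag{1}$$

with non-negative factors. We treat transcripts as discrete. In the continuous case, probabilities are replaced by densities.

**Definition 1** ([8, 22]). *A local protocol is* ε-private *if $\Pr[\mathcal M(D)=t]\le e^\varepsilon\Pr[\mathcal M(D')=t]$ for all $t$ and all $D,D'$ that differ in one entry. It is a* randomized response scheme *if $\mathcal M(D)=(Z(d_1),\dots,Z(d_n))$ for independent applications of one random map $Z$.*

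The entries of $D$ are drawn independently from an arbitrary unknown distribution $P$. The analyst answers a query $f$ by applying a possibly random map $Q_f$ to the transcript.

**Definition 2.** *A local protocol for $(\mathcal F_k)$ is* weakly useful *if it has $\mathrm{poly}(k)$ users and $Q_f(\mathcal M(D))=P[f]$ with probability at least $2/3$ whenever $P[f]\in\{0,1\}$. It is* strongly useful *if, given $\alpha>0$, it has $\mathrm{poly}(k,1/\alpha)$ users and, for all $P$ and $f$, satisfies $|Q_f(\mathcal M(D))-P[f]|\le\alpha$ with probability at least $2/3$.*

These are the notions of [1] without the assumption that records are uniform among the positive or negative instances. The success probability can be amplified by repetition. The definition also covers every fixed database of size at least $n^2/\beta$, because $n$ users chosen without replacement are within statistical difference $\beta$ of an independent sample.

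### 2.2 Prerequisites from Learning Theory

An *SQ algorithm* [23] accesses an unknown distribution $P$ by queries $\varphi$ with values in $[-1,1]$. A query of *tolerance* $\sigma$ may be answered by any number within $\sigma$ of $P[\varphi]$. The algorithm may be adaptive and randomized.

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_P(h)=\Pr_P[h(x)\ne y]$ and $\mathrm{opt}_P=\min_{f\in\mathcal F}\mathrm{err}_P(f)$. A learner may output any Boolean function $h$. An *agnostic learner* achieves $\mathbb E\,\mathrm{err}_P(h)\le\mathrm{opt}_P+\alpha$ for all $P$. A *PAC learner* achieves this for all $P$ with $\mathrm{opt}_P=0$. Thus all learning in this paper is distribution-free.

The next definition applies to both kinds of algorithms. It interpolates between the strong notions ($\theta=0$) and the weak ones ($\theta$ close to 1).

**Definition 3.** *An algorithm* releases $\mathcal F$ with guarantee $(\theta,\eta)$ *if, for all $P$ on $\mathcal X$ and all $f$, its estimate of $P[f]$ has error at most $\theta/2+\eta$ with probability at least $2/3$. It* learns $\mathcal F$ with guarantee $(\theta,\eta)$ *if, for all $P$ on $\mathcal X\times\{0,1\}$,*

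$$(1-\theta)\,\mathbb E\,\mathrm{err}_P(h)\le \mathrm{opt}_P+\eta .$$

Fix $\varepsilon\ge1$ and a positive integer $s$. A local protocol has *cost $s$* if it is ε-private and has at most $s$ users. An SQ algorithm has *cost $s$* if it makes at most $s\,e^\varepsilon$ queries of tolerance $1/s$.

### 2.3 Outline of the Main Results

**Theorem 1.** *Let $\varepsilon=\varepsilon(k)\ge1$ be any function. The following are equivalent.*

1. *$(\mathcal F_k)$ has a weakly useful ε-private local protocol.*
2. *$(\mathcal F_k)$ can be PAC learned by an ε-private local protocol with $\mathrm{poly}(k,1/\alpha)$ users.*
3. *$(\mathcal F_k)$ can be PAC learned by a local protocol, not necessarily private, with $\mathrm{poly}(k,1/\alpha)$ users who write at most $\varepsilon\log_2e+2$ bits each.*
4. *$(\mathcal F_k^*)$ can be PAC learned with $e^\varepsilon\,\mathrm{poly}(k,1/\alpha)$ statistical queries of tolerance $1/\mathrm{poly}(k,1/\alpha)$.*

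*The four statements are also equivalent with "strongly useful" and "agnostically learned" in place of "weakly useful" and "PAC learned".*

The duality holds at every intermediate level of accuracy.

**Theorem 2.** *Let $\varepsilon\ge1$. Consider four tasks: releasing $\mathcal F$ by a local protocol, learning $\mathcal F$ by a local protocol, releasing $\mathcal F^*$ by an SQ algorithm, and learning $\mathcal F^*$ by an SQ algorithm. Suppose that one of them can be solved with guarantee $(\theta,\eta)$ at cost $s$, where $\theta,\eta\ge0$ and $\theta+2\eta\le1$. Then, for every $\eta'\in(0,1]$, each of them can be solved with guarantee $(\theta+2\eta,\eta')$ at cost $\mathrm{poly}(s,\ell,1/\eta')$. The polynomial depends neither on ε nor on $\mathcal F$.*

In particular, error $\theta/2$ in private release corresponds to the approximation ratio $1/(1-\theta)$ in agnostic learning. In the protocols that we construct, every user speaks once and applies ordinary randomized response over an alphabet of size $\lceil e^\varepsilon\rceil+1$.

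Two consequences concern the SQ model alone. Let $\mathrm{sq}(\mathcal F)$ be the least $s$ such that a deterministic algorithm PAC learns $\mathcal F$ to error $1/4$ with $s$ queries of tolerance $1/s$.

**Theorem 3.** *There is a polynomial $p$ such that $\mathrm{sq}(\mathcal F^*)\le p(\mathrm{sq}(\mathcal F))$ for every finite class $\mathcal F$.*

This bound involves neither $|\mathcal X|$ nor $|\mathcal F|$. By contrast, the VC-dimension can grow exponentially under transposition [2].

**Theorem 4.** *$(\mathcal F_k)$ can be PAC learned with polynomially many SQs of inverse polynomial tolerance if and only if the following holds for some $\gamma\ge1/\mathrm{poly}(k)$. For every distribution $\mu$ on $\mathcal X_k$ there are vectors $\mathbf u_x,\mathbf v_f$ in a Euclidean unit ball and bits $b_f$ such that*

$$f(x)=b_f\quad\Longrightarrow\quad\langle \mathbf u_x-\bar{\mathbf u},\mathbf v_f\rangle\ge\gamma ,\qquad\text{where }\bar{\mathbf u}=\mathbb E_{x\sim\mu}\mathbf u_x .$$

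Finally, the dual class cannot be removed from Theorem 1.

**Theorem 5.** *Let $\varepsilon(k)$ be polynomially bounded with $\varepsilon(k)/\log k\to\infty$. If $\mathcal F_k^*$ is replaced by $\mathcal F_k$ in statement 4 of Theorem 1, then the resulting statement neither implies statement 2 nor follows from it.*

### 2.4 Comparison to Prior Work

Kasiviswanathan et al. [22] simulate $n$ uses of ε-private randomizers by $O(ne^\varepsilon)$ queries of tolerance about $1/(ne^{2\varepsilon})$, for the same class. The simulations for $b$ bits per example [4, 29] likewise lose $2^{O(b)}$. These results give polynomial equivalences only for $\varepsilon,b=O(\log k)$. Theorem 5 shows that this range cannot be extended. Bounds for all ε are known for particular estimation problems [7], but we know of no earlier characterization for general classes.

For small ε, Gupta et al. [18] prove that SQ release and agnostic SQ-learning of the same class are equivalent. In the non-interactive model, again for small ε, both tasks are characterized by the approximate $\gamma_2$ norm [10, 9], and margin complexity gives lower bounds for PAC learning [6]. In the central model, pure private learning is characterized by one-way communication complexity [15].

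Sherstov [28] relates the SQ-dimension, maximized over distributions, to discrepancy under product distributions. It follows that this parameter is polynomially invariant under transposition. Kallweit and Simon [21] asked whether it captures distribution-free SQ-learning, and Feldman [11] showed that it does not. Neither does dimension complexity [26], nor margin complexity [6]. So Theorem 3 does not follow from the symmetry of any of these parameters.

The closest work is Feldman's characterization of SQ complexity by a statistical dimension [11]. On the SQ side, our parameter is a variant of his. We take from [11] the use of a reference distribution together with the minimax theorem and multiplicative weights (see also [19]). Our contribution is to show that one parameter, read along the other axis of the matrix, also governs local privacy for every ε.

We use several other known ideas. Compressing a private message by rejection sampling appears in [22, 3, 14]. The product form (1) is used in [5] to reduce many users to one. Our mixing condition is related to the extractor condition used for memory lower bounds in [16].

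## 3. ONE NORM FOR TWO MODELS

From now on $L=\lceil e^\varepsilon\rceil$, so $3\le L\le2e^\varepsilon$.

**Definition 4.** *Let $\mathcal B_L$ be the convex hull of the matrices, of a given format, that have entries in $[-1,1]$ and at most $L$ distinct non-zero rows. Put $\|M\|_L=\max_{B\in\mathcal B_L}\langle M,B\rangle$.*

The set $\mathcal B_L$ is compact, convex and closed under negation.

**Lemma 1.**

1. *Membership in $\mathcal B_L$ is preserved by deleting rows or columns, by appending zero rows or columns, and by multiplying a row or column by a number in $[0,1]$.*
2. *$\mathcal B_L$ contains $\xi\zeta^\top$ for all vectors $\xi,\zeta$ with entries in $[-1,1]$. Hence the vectors of row sums and of column sums of $M$ have 1-norm at most $\|M\|_L$. Moreover, $\|M\|_L\le\|M\|_1$.*
3. *$\|M\|_{mL}\le m\|M\|_L$ for every integer $m\ge1$, and $\|M^\top\|_L\le L\|M\|_L$.*

*Proof.* Scaling a row is a convex combination of keeping it and replacing it by zero. The rest of part 1 is immediate. For part 2, write $\xi$ as a convex combination of sign vectors, each of which gives only the rows $\pm\zeta^\top$. For part 3, a matrix with at most $mL$ distinct non-zero rows is a sum of $m$ matrices with at most $L$ such rows. A matrix with at most $L$ distinct non-zero columns is a sum of $L$ matrices as in part 2. □

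**Definition 5.** *A pair $(\pi_0,\pi_1)$ of distributions on $\mathcal X\times\mathcal F$ is* $(L,\tau)$-mixing *if there is a product distribution $\mu\times\nu$ with $\|\pi_b-\mu\times\nu\|_L\le\tau$ for $b=0,1$. Let*

$$\mathrm{gap}(A;L,\tau)=\max\{\langle\pi_1-\pi_0,A\rangle:(\pi_0,\pi_1)\text{ is }(L,\tau)\text{-mixing}\}\in[0,1].$$

We will treat the two models together. Let $U$ be a finite set of *data* and $V$ a finite set of *parameters*, and consider matrices on $U\times V$.

- In the local model, the *test matrices* are the members of $\mathcal B_L$, and $\|M\|$ means $\|M\|_L$.
- In the SQ model, the *test matrices* are the transposes of members of $\mathcal B_L$, and $\|M\|$ means $\|M^\top\|_L$.

The next two lemmas show that each model can evaluate its test matrices, and can detect nothing that they miss.

**Lemma 2.** *Let $B$ be a test matrix and $P$ an unknown distribution on $U$. All values $P[B[\cdot,v]]$, $v\in V$, can be estimated within $\delta$ as follows:*

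- *in the local model, with probability $1-\beta$, by an ε-private randomized response scheme with $O(\delta^{-2}\ln(2|V|/\beta))$ users;*
- *in the SQ model, by $O(L\delta^{-2}\ln(2|U||V|))$ fixed queries of tolerance $\delta/2$.*

*Proof.* In the local model, write $B[u,v]=\mathbb E\,g(z(u),v)$ for a random pair $(z,g)$, where $z:U\to\{0,\dots,L\}$, $|g|\le1$ and $g(0,\cdot)=0$. A user with record $u$ draws $(z,g)$ independently of $u$ and publishes it. She then applies randomized response [30]. With probability $p=(e^\varepsilon-1)/(e^\varepsilon+L)$ she sends $y=z(u)$. Otherwise she sends a uniform $y\in\{0,\dots,L\}$.

The largest likelihood ratio is $1+p(L+1)/(1-p)=e^\varepsilon$. Since $\varepsilon\ge1$ and $L\le e^\varepsilon+1$, we have $p>1/4$. For each $v$, the quantity

$$\frac1p\Big(g(y,v)-\frac{1-p}{L+1}\sum_{j=0}^Lg(j,v)\Big)$$

has mean $B[u,v]$ and absolute value at most 8. Hoeffding's inequality and a union bound over $v$ give the claim.

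In the SQ model, write $B[u,v]=\mathbb E\,g(z(v),u)$ in the same way. By Hoeffding's inequality there are $m=O(\delta^{-2}\ln(2|U||V|))$ pairs $(z_i,g_i)$ whose average is within $\delta/2$ of $B$ in every entry. Ask the $mL$ queries $g_i(j,\cdot)$ with $j\ge1$. For each $v$, average the answers for $g_i(z_i(v),\cdot)$, using 0 when $z_i(v)=0$. □

Let $O(P)$ denote the distribution of the output of an algorithm whose input distribution is $P$.

**Lemma 3.** *Let $\nu$ be a distribution on $V$, let $\mu$ and $P_v$ ($v\in V$) be distributions on $U$, and put $M[u,v]=\nu(v)(P_v(u)-\mu(u))$. Every algorithm of cost $s$ satisfies*

$$\mathbb E_{v\sim\nu}\,\mathrm{SD}(O(P_v),O(\mu))\le2s^2\|M\| .$$

*In the SQ model, this refers to the oracle that answers $\mu[\varphi]$ whenever that answer is allowed, and answers exactly otherwise. In the local model, the bound also holds if ε-privacy is replaced by a limit of $\varepsilon\log_2e+2$ bits per user.*

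*Proof. Local model.* It suffices to take the transcript as the output. Let $T=O(\mu)$. Let $Z_i(\cdot|u)$ be the distribution of the transcript when $d_i=u$ and the other records are drawn from $\mu$. Write $Z_i(t|P)=\sum_uP(u)Z_i(t|u)$, so that $Z_i(\cdot|\mu)=T$.

If $T(t)>0$, then (1) shows that $O(P)$ gives $t$ the probability $T(t)\prod_ir_{i,t}$, where

$$r_{i,t}=\frac{P[p_{i,t}]}{\mu[p_{i,t}]}=\frac{Z_i(t|P)}{T(t)} .$$

Non-negative numbers satisfy $(1-\prod_ir_i)_+\le\sum_i(1-r_i)_+$. Multiplying by $T(t)$ and summing over $t$ gives

$$\mathrm{SD}(O(P),T)\le\sum_{i=1}^n\mathrm{SD}(Z_i(\cdot|P),T).\tag{2}$$

Fix $i$. Let $g(t,v)$ be the sign of $Z_i(t|P_v)-T(t)$, and let $C[u,v]=\sum_tZ_i(t|u)g(t,v)$. Then

$$\langle M,C\rangle=2\,\mathbb E_v\,\mathrm{SD}(Z_i(\cdot|P_v),T).\tag{3}$$

Privacy implies $Z_i(t|u)\le L\,T(t)$. Draw $t_1,\dots,t_L$ from $T$ and $\xi_1,\dots,\xi_L$ uniformly from $[0,1]$, all independently. Form a random matrix whose row $u$ is $g(t_j,\cdot)$ for the first $j$ with

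$$\xi_j\le\frac{Z_i(t_j|u)}{L\,T(t_j)},$$

and is zero if there is no such $j$. This matrix has at most $L$ distinct non-zero rows.

For every $u$, each trial succeeds with probability exactly $1/L$, and the accepted $t_j$ has distribution $Z_i(\cdot|u)$. The expectation of the random matrix is therefore $\kappa C$, where $\kappa=1-(1-1/L)^L\ge1/2$. Thus $\kappa C\in\mathcal B_L$ and $\langle M,C\rangle\le2\|M\|$. Now (2) and (3) give the bound $s\|M\|$.

Under the bit limit, fix all coins and all records other than $d_i$. The transcript is then determined by the bits of user $i$, so it takes at most $4L$ values. Hence $C\in\mathcal B_{4L}$ and $\langle M,C\rangle\le4\|M\|$. This gives the bound $2s\|M\|$.

*SQ model.* Fix the coins. Let $\varphi_1,\dots,\varphi_q$, with $q\le sL$, be the queries made on input $\mu$. Call $v$ *exposed* if $|P_v[\varphi_j]-\mu[\varphi_j]|>1/s$ for some $j$. If $v$ is not exposed, the runs on $P_v$ and $\mu$ coincide.

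For exposed $v$, let column $v$ of a matrix $C$ be $\pm\varphi_j$ for such a $j$, with the sign that makes the difference positive. Let all other columns be zero. Then $C$ has at most $2sL$ distinct non-zero columns. By Lemma 1,

$$\nu(\text{exposed})/s\le\langle M,C\rangle\le2s\|M\| .$$

Averaging over the coins completes the proof. □

## 4. PROOF OF THEOREM 2

We apply Section 3 in two settings.

| Setting | Model | Data $U$ | Parameters $V$ | Matrix $a$ |
|---|---|---|---|---|
| primal | local | $\mathcal X$ | $\mathcal F$ | $A$ |
| dual | SQ | $\mathcal F$ | $\mathcal X$ | $A^\top$ |

In the dual setting, both the matrix and the norm have been transposed. So in *both* settings the number

$$\Gamma=\mathrm{gap}(A;L,\tau)$$

is the maximum of $\langle\pi_1-\pi_0,a\rangle$ over pairs within $\|\cdot\|$-distance $\tau$ of a common product distribution. We show that it governs release and learning in either setting. Throughout, $0<\tau\le1$, and $a_v$ is column $v$ of $a$, viewed as a predicate on $U$.

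### 4.1 The Lower Bound

Let $(\pi_0,\pi_1)$ be $(L,\tau)$-mixing with respect to $\mu\times\nu$, where $\mu$ is on $U$ and $\nu$ is on $V$. Let $P_{v,b}$ be the conditional distribution of $u$ given $v$ under $\pi_b$, chosen arbitrarily if it is undefined. Put

$$\Delta_v=P_{v,1}[a_v]-P_{v,0}[a_v].$$

Let $P_v(u,b)=P_{v,b}(u)/2$ be the corresponding distribution of labeled examples.

**Lemma 4.** *For $v\sim\nu$, the following hold.*

1. *$\mathbb E_v\Delta_v\ge\langle\pi_1-\pi_0,a\rangle-\tau$.*
2. *Every algorithm of cost $s$ has $\mathbb E_v\mathrm{SD}(O(P_{v,0}),O(P_{v,1}))\le8s^2\tau$.*
3. *Every learner of cost $s$, run on $P_v$, has $\mathbb E_v\mathbb E\,\mathrm{err}_{P_v}(h)\ge\frac12-5s^2\tau$.*

*In the SQ model, the oracles are those of Lemma 3.*

*Proof.* Let $\pi_b'(u,v)=\nu(v)P_{v,b}(u)$. By Lemma 1, the $V$-marginal of $\pi_b$ is within $\tau$ of $\nu$ in 1-norm. Hence $\|\pi'_b-\pi_b\|_1\le\tau$, which gives part 1. It also gives $\|\pi_b'-\mu\times\nu\|\le2\tau$. Part 2 follows from two applications of Lemma 3.

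For part 3, use the data set $U\times\{0,1\}$ and the reference $\tilde\mu(u,b)=\mu(u)/2$. The matrix in Lemma 3 consists of the two blocks $(\pi'_b-\mu\times\nu)/2$, so its norm is at most $2\tau$. Thus $\mathbb E_v\mathrm{SD}(O(P_v),O(\tilde\mu))\le4s^2\tau$.

Every fixed $h:U\to\{0,1\}$ has $|\pi_b'[h]-\mu[h]|\le\tau$, and hence

$$\mathbb E_v\,\mathrm{err}_{P_v}(h)=\tfrac12\big(\pi_0'[h]+1-\pi_1'[h]\big)\ge\tfrac12-\tau .$$

This remains true for $h\sim O(\tilde\mu)$, which is independent of $v$. Passing to $h\sim O(P_v)$ costs at most $4s^2\tau$. □

**Lemma 5.** *If, in either setting, release or learning is possible with guarantee $(\theta,\eta)$ at cost $s$, then $\Gamma\le\theta+2\eta+25s^2\tau$.*

*Proof.* Take a pair that attains $\Gamma$, and consider release first. If $\Delta_v>\theta+2\eta$, then no estimate for $a_v$ is acceptable under both $P_{v,0}$ and $P_{v,1}$. The two output distributions then have statistical difference at least $1/3$. Since $\Delta_v\le1$, every $v$ satisfies

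$$\Delta_v\le\theta+2\eta+3\,\mathrm{SD}(O(P_{v,0}),O(P_{v,1})).$$

Average over $v$ and apply Lemma 4.

For learning, $\mathrm{opt}_{P_v}\le\mathrm{err}_{P_v}(a_v)=(1-\Delta_v)/2$. Averaging the guarantee over $v$ gives

$$(1-\theta)\big(\tfrac12-5s^2\tau\big)\le\tfrac12(1-\Gamma+\tau)+\eta .$$

Hence $\Gamma\le\theta+2\eta+11s^2\tau$. □

### 4.2 The Upper Bound

**Lemma 6.** *For every distribution $\mu$ on $U$ there are test matrices $B_0,B_1$ such that, for all $v$ and all distributions $P_0,P_1$ on $U$,*

$$P_1[a_v]-P_0[a_v]\le\Gamma+\frac1\tau\sum_{b=0,1}(P_b-\mu)\big[B_b[\cdot,v]\big].\tag{4}$$

*Proof.* Consider a zero-sum game. The maximizer chooses distributions $\pi_0,\pi_1$ on $U\times V$ with a common $V$-marginal $\nu$. The minimizer chooses test matrices $B_0,B_1$. The payoff is

$$\langle\pi_1-\pi_0,a\rangle-\frac1\tau\sum_b\langle\pi_b-\mu\times\nu,B_b\rangle .$$

Both strategy sets are compact and convex. Since $\mu$ is fixed, the payoff is affine in each player's choice.

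If $\|\pi_b-\mu\times\nu\|\le\tau$ for both $b$, the reply $B_0=B_1=0$ gives payoff at most $\Gamma$. Otherwise some reply gives payoff at most $1-1=0\le\Gamma$. By the minimax theorem, a single pair $B_0,B_1$ keeps the payoff at most $\Gamma$ against every strategy. Taking $\pi_b$ to be the product of $P_b$ and the point mass at $v$ gives (4). □

The next lemma is the multiplicative weights argument of [19, 11]. Its proof is in Appendix A.

**Lemma 7.** *Let $P$ be an unknown distribution on a finite set $W$. Suppose that at most five test matrices on $W\times V$ are assigned to each distribution $R$ on $W$ of full support. There is an algorithm that applies Lemma 2 at most $5(1+2\delta^{-2}\ln|W|)$ times and outputs such an $R$. If all estimates are within $\delta$, then*

$$|P[\psi]-R[\psi]|\le3\delta$$

*for every column $\psi$ of the matrices assigned to this $R$.*

**Lemma 8.** *Let $\eta\in(0,1]$ and $\delta=\eta\tau/42$. In both settings, release and learning are possible with guarantee $(\Gamma,\eta)$ at cost $O(\delta^{-4}\ell(\ell+\ln(1/\delta)))$. The SQ algorithms are deterministic.*

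*Proof.* Both algorithms use Lemma 7. In the local model, each application of Lemma 2 takes fresh users, so the whole protocol is ε-private. We choose $\beta$ so that the total failure probability is at most $\eta/3$. This gives the stated cost. Assume below that no estimate fails.

*Release.* Take $W=U$, and assign to $R$ the matrices of Lemma 6 for $\mu=R$. For the final $R$, let $I_v$ be the set of values $P'[a_v]$, where $P'$ ranges over the distributions with

$$\big|(P'-R)[B_b[\cdot,v]]\big|\le3\delta\qquad(b=0,1).$$

This is an interval that contains $P[a_v]$. By (4), its length is at most $\Gamma+6\delta/\tau$. Its midpoint therefore has error at most $\Gamma/2+\eta$.

*Learning.* Take $W=U\times\{0,1\}$. Given $R$, let $h_R(u)$ be a most likely label of $u$ under $R$, and define

$$r(u)=\min_bR(u,b),\qquad\rho=\sum_ur(u)=\mathrm{err}_R(h_R),\qquad\mu=r/\rho .$$

Let $B_0,B_1$ be given by Lemma 6 for this $\mu$. Define the filters

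$$w_b(u,y)=\mathbf 1[y=b]\,r(u)/R(u,b)\in[0,1].$$

Assign to $R$ the five matrices whose entries at $((u,y),v)$ are

$$w_b(u,y)B_b[u,v]\quad(b=0,1),\qquad w_b(u,y)\quad(b=0,1),\qquad\mathbf 1[h_R(u)\ne y].$$

By Lemma 1, they are test matrices in either model. Output $h_R$ for the final $R$.

The last test gives $\mathrm{err}_P(h_R)\le\rho+3\delta$. We claim that

$$(1-\Gamma)\rho\le\mathrm{opt}_P+18\delta/\tau.\tag{5}$$

This is clear if $\rho\le3\delta$. Otherwise put $m_b=P[w_b]$. Since $R[w_b]=\rho$, we have $|m_b-\rho|\le3\delta$, and so $m_b>0$. Let

$$P_b(u)=P(u,b)\,w_b(u,b)/m_b .$$

For $\psi=B_b[\cdot,v]$, the first two tests give $|m_bP_b[\psi]-\rho\mu[\psi]|\le3\delta$. Hence $\rho\,|(P_b-\mu)[\psi]|\le6\delta$, and (4) yields

$$\rho\,(P_1[a_v]-P_0[a_v])\le\rho\Gamma+12\delta/\tau .$$

Because the filters are at most 1, every $v$ satisfies

$$\begin{aligned}\mathrm{err}_P(a_v)&\ge m_0P_0[a_v]+m_1(1-P_1[a_v])\\&\ge\rho\,(1-P_1[a_v]+P_0[a_v])-6\delta\;\ge\;(1-\Gamma)\rho-18\delta/\tau .\end{aligned}$$

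This proves (5). It follows that $(1-\Gamma)\,\mathrm{err}_P(h_R)\le\mathrm{opt}_P+21\delta/\tau=\mathrm{opt}_P+\eta/2$. The failure event adds at most $\eta/3$ to the expectation. □

We can now prove Theorem 2. Choose $\tau=\eta'/(50s^2)$. Lemma 5 gives $\Gamma\le\theta+2\eta+\eta'/2$. Lemma 8 solves all four tasks with guarantee $(\Gamma,\eta'/2)$. As errors are at most 1, this implies the guarantee $(\theta+2\eta,\eta')$. Up to a logarithmic factor, the cost is $O(\ell^2(s/\eta')^8)$. □

## 5. PROOF OF THEOREM 1

We need a version of Lemma 5 for algorithms that work only on noise-free data. Call a pair $(\pi_0,\pi_1)$ *pure* if each $\pi_b$ is supported on entries of value $b$. Then

$$\mathrm{gap}(A;L,\tau)>1-\tau\quad\Longrightarrow\quad\text{there is a pure }(L,3\tau)\text{-mixing pair}.\tag{6}$$

Indeed, each $\pi_b$ of an optimal pair puts mass less than $\tau$ on entries of the wrong value. Conditioning on the right value changes it by less than $2\tau$ in 1-norm.

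**Lemma 9.** *Suppose that, in either setting, an algorithm of cost $s$ meets the accuracy requirement of weak usefulness, or PAC learns with expected error at most $1/4$. Then $\mathrm{gap}(A;L,\tau)\le1-\tau$ for $\tau=1/(100s^2)$.*

*Proof.* Otherwise apply Lemma 4, with $3\tau$ in place of $\tau$, to the pair from (6). Call $v$ *regular* if it has positive mass under both $\pi_0$ and $\pi_1$. The other parameters have $\nu$-mass at most $3\tau$. For regular $v$ we have $P_{v,b}[a_v]=b$ and $\mathrm{opt}_{P_v}=0$.

Weak usefulness would give $(1-3\tau)/3\le24s^2\tau$. PAC learning would give $\frac12-15s^2\tau\le\frac14+3\tau$. Both inequalities are false for our choice of $\tau$. □

Each of the four statements in the first part of Theorem 1 now implies that $\mathrm{gap}(A_k;L,\tau)\le1-\tau$ for some $\tau\ge1/\mathrm{poly}(k)$. For statement 3, we use the last sentence of Lemma 3.

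Conversely, assume this bound. Lemma 8 with $\eta=\tau/4$ releases $\mathcal F_k$ with error less than $1/2$, and rounding gives weak usefulness. With $\eta=\alpha\tau$, it gives learners with expected error at most $\alpha$ whenever $\mathrm{opt}_P=0$, in both settings. This proves statements 1, 2 and 4. For statement 3, let the analyst draw the pairs $(z,g)$ in Lemma 2. Each user then writes $\lceil\log_2(L+1)\rceil\le\varepsilon\log_2e+2$ bits.

The second part follows from Theorem 2 with $\theta=0$ and $\eta=\eta'=\alpha/3$. The bit limit is handled in the same way. □

## 6. PROOF OF THEOREMS 3 AND 4

In this section $\varepsilon=1$ and $L=3$. By the last part of Lemma 1, every matrix $A$ satisfies

$$\mathrm{gap}(A;3,\tau/3)\le\mathrm{gap}(A^\top;3,\tau).\tag{7}$$

*Proof of Theorem 3.* Let $s=\mathrm{sq}(\mathcal F)$ and $\tau=1/(100s^2)$. Merging equal rows of $A$ changes neither $\mathrm{sq}(\mathcal F)$ nor $\mathrm{sq}(\mathcal F^*)$, so assume that the rows are distinct.

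The class $\mathcal F$ is the dual of $\mathcal F^*$. Hence Lemma 9 gives $\mathrm{gap}(A^\top;3,\tau)\le1-\tau$, and (7) gives $\mathrm{gap}(A;3,\tau/3)\le1-\tau$. Lemma 8 with $\eta=\tau/4$ now shows that $\mathrm{sq}(\mathcal F^*)\le\mathrm{poly}(s,\ell)$. It remains to bound $\ell$ in terms of $s$.

Fix $x\in\mathcal X$ and run the learner for $\mathcal F$ as follows. Given a query $\varphi$, round $\varphi(x,0)$ and $\varphi(x,1)$ to multiples of $1/s$, and answer with the mean of the two rounded values. The *trace* of $x$ consists of all rounded values together with $h(x)$, where $h$ is the final hypothesis.

Suppose that $x\ne x'$ have the same trace, and choose $f$ with $f(x)\ne f(x')$. The common run is legal for the target $f$ and the uniform distribution on $\{x,x'\}$. But $h(x)=h(x')$, so its error is $1/2$, a contradiction. Therefore $|\mathcal X|\le2(2s+1)^{2s}$.

Next, if all answers are multiples of $1/s$ in $[-1,1]$, the learner has at most $(2s+1)^s$ possible outputs. Suppose that $\mathcal F$ shatters $d$ points. Every labeling of these points must be within Hamming distance $d/4$ of one of the outputs. By Hoeffding's inequality, one output serves a fraction at most $e^{-d/8}$ of the labelings. So the VC-dimension $d$ is at most $8s\ln(2s+1)$.

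Sauer's lemma [27] gives $|\mathcal F|\le(|\mathcal X|+1)^d$. Thus $\ell=O(s^2\ln^2(2s+1))$. □

*Proof of Theorem 4.* By Lemmas 8 and 9 and by (7), the family is SQ-learnable if and only if $\mathrm{gap}(A_k;3,\tau)\le1-\tau$ for some $\tau\ge1/\mathrm{poly}(k)$.

Assume this bound and fix $\mu$. Apply (4) in the primal setting to point masses at $x_0,x_1$ with $f(x_b)=b$. We obtain

$$\sum_{b=0,1}\big(B_b[x_b,f]-\mu[B_b[\cdot,f]]\big)\ge\tau^2 .$$

The two points can be chosen separately. So there is a bit $b_f$ for which the corresponding term is at least $\tau^2/2$ at all $x$ with $f(x)=b_f$. If $f$ is constant, let $b_f$ be the value that it does not take.

Write $B_b[x,f]=\sum_j\lambda_jg_j(z_j(x),f)$ as in Lemma 2. This is the inner product of the vectors

$$\big(\sqrt{\lambda_j}\,\mathbf 1[z_j(x)=y]\big)_{j,\,1\le y\le3}\qquad\text{and}\qquad\big(\sqrt{\lambda_j}\,g_j(y,f)\big)_{j,\,1\le y\le3},$$

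whose norms are at most $1$ and $\sqrt3$. Let $\mathbf u_x$ be the concatenation of the first vectors for $b=0,1$, divided by $\sqrt2$. Let $\mathbf v_f$ be the second vector, divided by $\sqrt3$, in block $b_f$, and zero in the other block. The condition of the theorem holds with $\gamma=\tau^2/(2\sqrt6)$.

Conversely, assume the condition with $\gamma\le1$, and put $\tau=\gamma/30$. If the gap exceeds $1-\tau$, take the pure pair from (6), its reference $\mu\times\nu$, and the vectors for this $\mu$. Define

$$C_b[x,f]=\mathbf 1[b_f=b]\,\langle\mathbf u_x-\bar{\mathbf u},\mathbf v_f\rangle .$$

We use Grothendieck's inequality, whose constant is less than 2 [24]: half of any matrix of inner products of vectors in the unit ball is a convex combination of rank-one sign matrices. It gives $C_b/4\in\mathcal B_3$. Since $\langle\mu\times\nu,C_b\rangle=0$, we get $\sum_b\langle\pi_b,C_b\rangle\le24\tau=0.8\gamma$.

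On the other hand, purity gives

$$\sum_b\langle\pi_b,C_b\rangle\ge\gamma\sum_b\Pr_{\pi_b}[b_f=b]\ge\gamma(1-3\tau)\ge0.9\gamma .$$

This contradiction completes the proof. □

## 7. CLASSES THAT NEED A LARGE PRIVACY PARAMETER

The following estimate is a hypercontractivity argument of the kind used in [13]. It is proved in Appendix B.

**Lemma 10.** *Let $A$ be the matrix of the parities on exactly $w\ge1$ of $d$ Boolean variables. Then $\mathrm{gap}(A;L,\tau)=1$ whenever*

$$\tau\ge\Big(\frac{e^2(w+\ln L)}{d}\Big)^{w/2}.$$

*Proof of Theorem 5.* Let $\mathcal F_k$ be this class with $d=k+\lceil\varepsilon\rceil^2$ and $w=\lfloor\varepsilon/\ln d\rfloor$. Then $w\to\infty$, and $w+\ln L\le3\sqrt d$ for large $k$. The threshold in Lemma 10 is therefore $k^{-\omega(1)}$. By Lemma 9, the family satisfies none of the statements in Theorem 1.

However, $|\mathcal F_k|\le d^w\le e^\varepsilon$. So $\mathcal F_k$ itself can be learned with $e^\varepsilon$ queries of tolerance $\alpha/2$, by estimating the error of every concept. Thus SQ-learnability of a class with $e^\varepsilon$ queries does not imply its ε-private learnability.

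Now apply Theorem 1 to $(\mathcal F^*_k)$. Its dual has the learner just described, so $(\mathcal F_k^*)$ is ε-privately learnable with polynomially many users. We have already seen that it cannot be learned with $e^\varepsilon\,\mathrm{poly}$ queries of inverse polynomial tolerance. This refutes the other implication. □

*Boolean monomials.* Monomials are the first example in [1], where they are shown to be strongly useful on random databases at constant ε. On arbitrary data, the weak and strong notions are as far apart as possible.

Monomials over $d$ variables are SQ-learnable [23], so $\varepsilon=1$ suffices for weak usefulness. A parity on $w=\lceil\log_2d\rceil$ variables is a sum of at most $d$ monomials. Hence strong usefulness for monomials implies weak usefulness for these parities, with $\mathrm{poly}(d)$ users. Lemmas 9 and 10 then force $\varepsilon=\Omega(d)$. The value $\varepsilon=d$ suffices, because $A$ itself is then a test matrix.

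## 8. SCHEMES WITHOUT INTERACTION

The protocols above use several rounds. For release, the duality also holds for the one-round schemes considered in [1].

**Theorem 6.** *Theorem 2 remains true for the following two tasks: releasing $\mathcal F$ by a randomized response scheme, and releasing $\mathcal F^*$ by a non-adaptive SQ algorithm.*

*Proof.* Let $\Gamma'$ be the maximum of $\langle\pi_1-\pi_0,A\rangle$ over pairs of distributions with $\|\pi_1-\pi_0\|_L\le\tau$. No product distribution is involved. As before, this number is the same in both settings.

For the lower bound, take an optimal pair. Let $\nu$ be the $V$-marginal of $\pi_0$, and define $P_{v,b}$ and $\Delta_v$ as in Section 4.1. Then $M[u,v]=\nu(v)(P_{v,1}(u)-P_{v,0}(u))$ has norm at most $2\tau$, and $\mathbb E_v\Delta_v\ge\Gamma'-\tau$.

We compare $P_{v,1}$ directly with $P_{v,0}$. For a scheme with random map $Z$, the statistical difference of the transcripts is at most $s$ times that of one message. The rejection sampling of Lemma 3 applies to $Z$, with $T=Z(\cdot|u_0)$ for any fixed $u_0$. For a non-adaptive SQ algorithm, the list of queries does not depend on the input. The counting argument of Lemma 3 applies when the oracle for $P_{v,0}$ is exact and the oracle for $P_{v,1}$ imitates it whenever allowed. In both cases,

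$$\mathbb E_v\mathrm{SD}(O(P_{v,0}),O(P_{v,1}))\le2s^2\|M\|\le4s^2\tau .$$

The proof of Lemma 5 now gives $\Gamma'\le\theta+2\eta+13s^2\tau$.

For the upper bound, repeat the minimax argument of Lemma 6 with arbitrary pairs $(\pi_0,\pi_1)$ and the payoff $\langle\pi_1-\pi_0,a-B/\tau\rangle$. It yields a test matrix $B$ such that all entries of $a-B/\tau$ lie in an interval of length $\Gamma'$. One application of Lemma 2 with $\delta=\tau\eta'/2$ then estimates every $P[a_v]$ within $\Gamma'/2+\eta'/2$. Choose $\tau=\eta'/(13s^2)$. □

## 9. EFFICIENCY ISSUES

Our reductions bound the numbers of users and queries, but not the running time. If one-way permutations exist, this limitation is unavoidable. The following example is in the spirit of [12].

Under this assumption, standard constructions [17] give a pseudorandom function family $\Phi_\kappa:\{0,1\}^k\to\{0,1\}$. They also give efficiently computable maps $G,H$ on $\{0,1\}^k$ such that $G$ is a permutation and $(G(x),H(x))$ is pseudorandom for uniform $x$. Let the concept with name $(z,c)$ accept $x$ exactly when

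$$G(x)=z\qquad\text{and}\qquad\Phi_{H(x)}(c)=1 .$$

Every concept has at most one positive instance. The class is therefore learnable in polynomial time from the $k+1$ queries $\Pr[y=1]$ and $\Pr[y=1,x_i=1]$. These can be answered by randomized response with $\varepsilon=1$.

Now consider a random dual concept $x$ on the examples $(G(x),c)$ with $c$ uniform. Its labels are $\Phi_{H(x)}(c)$, and the key $H(x)$ is pseudorandom even given $G(x)$. No polynomial-time algorithm can predict these labels, even with direct access to the examples.

## 10. CONCLUSIONS

With polynomially many users, the privacy parameter needed for a class is the logarithm of the SQ complexity of its dual at inverse polynomial tolerance, up to an additive $O(\log k)$. Weak usefulness corresponds to PAC learning, strong usefulness corresponds to agnostic learning, and intermediate errors correspond to approximation ratios. For $\varepsilon=O(\log k)$, a class and its dual behave alike, which explains why the transposition does not appear in the classical equivalence.

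We have not optimized the polynomials. It remains open whether Theorem 3 holds for randomized learners without any dependence on $\ell$, and whether the duality for release can preserve the number of rounds when there is more than one.

## APPENDIX

## A. PROOF OF LEMMA 7

Start with the uniform distribution $R$ on $W$. In each round, estimate $P[\psi]$ within $\delta$ for all columns $\psi$ of the matrices assigned to $R$. If every estimate is within $2\delta$ of $R[\psi]$, stop. The claimed bound then holds.

Otherwise, after changing a sign if necessary, we have a function $\psi:W\to[-1,1]$ with $P[\psi]-R[\psi]>\delta$. Replace $R$ by the distribution $R'\propto Re^{\delta\psi}$. Hoeffding's lemma gives $\ln R[e^{\delta\psi}]\le\delta R[\psi]+\delta^2/2$. Therefore

$$\mathrm{KL}(P\|R)-\mathrm{KL}(P\|R')=\delta P[\psi]-\ln R[e^{\delta\psi}]>\delta^2/2 .$$

The divergence starts at no more than $\ln|W|$ and is never negative. So there are at most $2\delta^{-2}\ln|W|$ updates. If a failed estimate would cause more updates, the algorithm stops and outputs its current $R$. □

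## B. PROOF OF LEMMA 10

Identify the universe with $\{-1,1\}^d$. For $|S|=w$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $A[x,S]=(1-\chi_S(x))/2$. Let $\mu$ and $\nu$ be uniform, and define

$$\pi_b(x,S)=\big(1+(-1)^b\chi_S(x)\big)\mu(x)\nu(S).$$

This is a pure pair, so $\langle\pi_1-\pi_0,A\rangle=1$.

Let $B$ have entries in $[-1,1]$ and non-zero rows among $g_1,\dots,g_L$. Put $p_j(x)=\mathbb E_S[g_j(S)\chi_S(x)]$. Then

$$|\langle\pi_b-\mu\times\nu,B\rangle|\le\mathbb E_x\max_j|p_j(x)| .$$

Each $p_j$ has degree at most $w$, and

$$(\mathbb E\,p_j^2)^{1/2}\le\binom dw^{-1/2}\le(w/d)^{w/2}.$$

The hypercontractive inequality [25, Chapter 9] states that $(\mathbb E|p|^r)^{1/r}\le(r-1)^{w/2}(\mathbb E\,p^2)^{1/2}$ for $r\ge2$ and every polynomial $p$ of degree at most $w$ on the uniform cube. Take $r=2+(\ln L)/w$, so that $L^{1/r}\le e^w$. Then

$$\mathbb E\max_j|p_j|\le\Big(\sum_{j=1}^L\mathbb E|p_j|^r\Big)^{1/r}\le e^w\Big(\frac{(r-1)w}{d}\Big)^{w/2}=\Big(\frac{e^2(w+\ln L)}{d}\Big)^{w/2}.$$

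Hence the pair is $(L,\tau)$-mixing for every $\tau$ in the stated range. □
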